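\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\tv}[1]{\|#1\|_{1\text{-}\mathrm{var}}}

\title[Convergence of Approximate Likelihoods]{A Short Proof of the Convergence of Approximate Likelihoods for Rough Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Papavasiliou and Taylor approximate the likelihood of a discretely observed rough differential equation by making the driver piecewise linear. Their main theorem says that the resulting error in the log-likelihood vanishes with the mesh, uniformly in the parameter. We first show that the rate condition in their hypotheses is insufficient as printed, and we correct it. We then give an elementary proof of the theorem with this one correction. The corrected hypothesis forces the driver to be absolutely continuous, after which the implicit function theorem and Gronwall's inequality suffice.
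\end{abstract}

\maketitle

\section{Introduction}

Lyons' theory \cite{L98} gives a pathwise meaning to differential equations whose driver has only finite $p$-variation; see \cite{LQ}, \cite{FV}. Parameter estimation for such equations was studied through expected signatures in \cite{PL}, and the pathwise stability of likelihood estimators in \cite{DFM}.

Papavasiliou and Taylor \cite{PT} construct a likelihood by recovering a piecewise linear driver from the observations and changing variables. Their Theorem 7.1 compares its value at data from the rough equation with its value at data from the piecewise linear model. Their argument uses a series formula for the Jacobian, a quantitative universal limit theorem, rough integration and an expansion in iterated integrals. Recovery of the driver is also studied in \cite{BD}, from the solution flow, and in \cite{MPPZ}, from one trajectory. The likelihood construction is reviewed in \cite{ABP}. We know of no other proof of the theorem.

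The theorem cannot be proved literally as printed, because it is false in that form (section \ref{sec:examples}). The fault lies in the rate condition that ends Assumption 2(iii) of \cite{PT}. We correct that clause and keep everything else: $p\geq1$, the dimension and the parameter space are arbitrary, the log-likelihood is not normalised, and the convergence is almost sure and uniform in the parameter. The corrected hypothesis is restrictive and, in particular, excludes fractional Brownian motion. Some such restriction is unavoidable, since we also show that the conclusion can fail for Brownian motion.

The likelihood and the one-step map behind it are taken from \cite{PT}, but we use none of the results of that paper. Our proof borrows two familiar devices. One is the integration by parts used for approximations of Wong--Zakai type \cite{WZ}. The other is the principle that a law which barely changes under a perturbation cannot be concentrated at the scale of that perturbation; see Chatterjee \cite{C}. The simplification comes from applying this principle to the hypothesis on the driver.

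\section{Setting and Main Ideas}
\label{sec:setting}

Let $X$ be a random geometric $p$-rough path in $\R^d$, and consider
\begin{equation}
\label{eq:rde}
dY_t=a(Y_t;\theta)\,dt+b(Y_t;\theta)\,dX_t,\qquad Y_0=y_0\in\R^d,\quad t\leq T,
\end{equation}
for $\theta\in\Theta$. As in the limit theory of \cite{PT}, the matrix $b$ is square, and the model satisfies the following condition (Assumption 3 there).

\begin{assumption}
\label{ass:model}
For some $\gamma>p$, the functions $a(\cdot;\theta)$ and $b(\cdot;\theta)$ are $\mathrm{Lip}(\gamma+1)$, uniformly in $\theta$. Moreover, $\inf_{y,\theta}|\det b(y;\theta)|>0$.
\end{assumption}

Thus $a$ and $b$ are $C^2$ and are uniformly bounded together with their first two derivatives. By Cramer's rule, $b^{-1}$ is uniformly bounded too.

Put $\delta=2^{-n}$, $N=2^nT$, $t_i=i\delta$ and $\D(n)=\{t_0,\dots,t_N\}$. All drivers start at $0$. Let $E_n$ be the space of drivers that are linear between the points of $\D(n)$. We identify it with $\R^{dN}$ through the increments $\Delta_iu=u_{t_{i+1}}-u_{t_i}$, and write $\pi_nx\in E_n$ for the interpolation of $x$. An absolutely continuous path $u$ is lifted by its iterated integrals, and $\tv{u}=\int_0^T|\dot u|\,dt$. If $u^{(k)}$ denotes level $k$ of a rough path, the $p$-variation metric is
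\[
d_p=\max_{1\leq k\leq\lfloor p\rfloor}\rho_k,\qquad
\rho_k(u,\tilde u)=\sup\Big(\sum_j\big|u^{(k)}_{s_j,s_{j+1}}-\tilde u^{(k)}_{s_j,s_{j+1}}\big|^{p/k}\Big)^{k/p},
\]
with Euclidean norms and with the supremum taken over partitions of $[0,T]$.

Fix the true parameter $\theta_0\in\Theta$ and a realisation $x$ of $X$. Let $y$ and $y(n)$ be the responses to $x$ and $\pi_nx$ through \eqref{eq:rde} with $\theta=\theta_0$. When $d_p(\pi_nx,x)\to0$, the path $y$ is the uniform limit of the $y(n)$ \cite{LQ}, \cite{FV}. This can be taken as the definition of $y$, and it is all that the proof needs from rough path theory.

To define the likelihood, let $F(z,c)$ be the value at time $1$ of the solution to
\begin{equation}
\label{eq:ode}
\dot w=\delta\,a(w;\theta)+b(w;\theta)\,c,\qquad w_0=z,
\end{equation}
and let $Z=D_cF$. So $F(z,c)$ is the state reached from $z$ after one grid step, when the driver is linear with increment $c$. Given data $z_0,\dots,z_N$, find $u\in E_n$ with $F(z_i,\Delta_iu)=z_{i+1}$ for all $i$, and set
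\begin{equation}
\label{eq:lik}
\ell_{Y(n)}(z_0,\dots,z_N\,|\,\theta)=\ell_n(u)-\sum_{i=0}^{N-1}\log|\det Z(z_i,\Delta_iu)|,
\end{equation}
where $\ell_n$ is the log-density of $\pi_nX$ on $E_n$. This is the logarithm of formula (15) of \cite{PT}. (Using slopes in place of increments changes its two terms by constants that cancel.) There the $\Delta_iu$ are taken to be unique. Should there be several solutions, we use the one of least norm. The quantity to be estimated is
\[
D_n(\theta)=\ell_{Y(n)}\big(y_{\D(n)}\,|\,\theta\big)-\ell_{Y(n)}\big(y(n)_{\D(n)}\,|\,\theta\big).
\]

In section \ref{sec:eu}, we invert a single step. In section \ref{sec:limit}, we state the hypothesis on $X$, and in section \ref{sec:examples} we show why it had to be corrected. The examples play no part in the proof.

The proof is completed in section \ref{sec:conv}, and its idea is as follows. The hypothesis says that the density of $\pi_nX$ is almost constant on the scale of $X-\pi_nX$. Hence $\pi_nX$ fluctuates on a much larger scale, even at a new grid point relative to its two neighbours. But that fluctuation is a value of $X-\pi_{n-1}X$. So each interpolation error is much smaller than the previous one. This makes $X$ absolutely continuous, and it lets us bound the $N$ Jacobian terms one at a time.

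\section{Existence and Uniqueness}
\label{sec:eu}

We solve $F(z,c)=z+v$ for small $\delta$ and $v$. In this section, constants depend only on the bounds in Assumption \ref{ass:model}.

For $|c|,\delta\leq1$, the vector field in \eqref{eq:ode} has bounded first and second derivatives in $(w,c,\delta)$. Hence $F$ is $C^2$, with bounded first and second derivatives in $(z,c,\delta)$. At $(c,\delta)=(0,0)$ we have $F=z$, $D_zF=I$ and $Z=b(z)$, so
\begin{equation}
\label{eq:taylor}
|F-z|+|D_zF-I|+|Z-b(z)|\leq C(\delta+|c|).
\end{equation}
Choose $r\in(0,1]$ so that $|I-b(z)^{-1}Z|\leq\frac12$ in operator norm whenever $|c|,\delta\leq r$. On this set $Z^{-1}$ is bounded, and
\[
\Gamma(c)=c+b(z)^{-1}\big(z+v-F(z,c)\big)
\]
is $\frac12$-Lipschitz, with $|\Gamma(0)|\leq C(\delta+|v|)$. If $\delta+|v|$ is small enough, $\Gamma$ therefore maps the ball $|c|\leq r$ into its interior. It has a unique fixed point $G(z,v)$ there, and $|G|\leq2|\Gamma(0)|$. By the implicit function theorem,
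\[
D_vG=Z^{-1},\qquad D_zG=Z^{-1}(I-D_zF).
\]
So $|D_vG|\leq C$ and, by \eqref{eq:taylor}, $|D_zG|\leq C(\delta+|v|)$. Finally, the function $J(z,v)=\log|\det Z(z,G(z,v))|$ has bounded gradient, because $Z^{-1}$ and the first derivatives of $Z$ and $G$ are bounded. Integrating these bounds along segments gives the following.

\begin{lemma}
\label{lem:step}
Under Assumption \ref{ass:model}, there are $r_0,C>0$, independent of $\theta$ and $n$, such that for $\delta+|v|<r_0$ the equation $F(z,c)=z+v$ has a unique solution $c=G(z,v)$ of least norm. If also $\delta+|\tilde v|<r_0$, then for all $z,\tilde z$,
\begin{align*}
|G(z,v)|&\leq C(\delta+|v|),\\
|G(z,v)-G(\tilde z,\tilde v)|&\leq C(\delta+|v|)\,|z-\tilde z|+C|v-\tilde v|,\\
|J(z,v)-J(\tilde z,\tilde v)|&\leq C|z-\tilde z|+C|v-\tilde v|.
\end{align*}
\end{lemma}

\section{The Limiting Case}
\label{sec:limit}

We turn to the hypothesis on the driver.

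\begin{assumption}
\label{ass:driver}
\leavevmode
\begin{itemize}
\item[(i)] For every $n\geq1$, $\pi_nX$ has a Lebesgue density $e^{\ell_n}$ on $E_n$.
\item[(ii)] Almost surely, $d_p(\pi_nX,X)\to0$.
\item[(iii)] There are nonnegative functions $\phi$ and $\psi$, with $\psi$ increasing, such that $\omega_n(r)=\phi(N)\psi(r)$ satisfies
\[
|\ell_n(u)-\ell_n(\tilde u)|\leq\omega_n\big(d_p(u,\tilde u)\big),\qquad u,\tilde u\in E_n.
\]
\item[(iv)] There are random variables $\varepsilon_n\in(0,1]$ such that, almost surely,
\[
\|X-\pi_nX\|_\infty=O(\varepsilon_n)\qquad\text{and}\qquad\omega_n(\varepsilon_n)\to0.
\]
\end{itemize}
\end{assumption}

Implied constants may be random. Parts (i)--(iii) are contained in Assumption 2 of \cite{PT}. In place of (iv), that paper prints
\begin{equation}
\label{eq:printed}
\psi(N)\,d_p(\pi_nX,X)^2\to0.
\end{equation}
This appears to be a misprint: it evaluates the modulus $\psi$ at the number of observations and leaves $\phi$ unrestricted. The natural correction asks that the bound in (iii) vanish at the approximation error:
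\begin{equation}
\label{eq:natural}
\phi(N)\,\psi\big(d_p(\pi_nX,X)\big)\to0.
\end{equation}
This implies (iv), with $\varepsilon_n=1\wedge d_p(\pi_nX,X)$.

We use the weaker form (iv) because it also covers corrections based on the homogeneous metric $\hat d_p=\max_k\rho_k^{1/k}$, which the square in \eqref{eq:printed} suggests. The rest of this section, which is not needed later, explains this. Under (i) and (ii), almost surely,
\begin{equation}
\label{eq:hom}
\|X-\pi_nX\|_\infty=O\big(\hat d_p(\pi_nX,X)^k\big),\qquad 1\leq k\leq L:=\lfloor p\rfloor.
\end{equation}
Indeed, let $h=X-\pi_nX$. For each $t$, the increment $\alpha$ of $X$ over one of $[0,t]$ and $[t,T]$ has norm at least $|X_T|/2>0$. The corresponding increment of $\pi_nX$ is $\alpha\mp h_t$. Taking symmetric parts at level $k$ gives $|\alpha^{\otimes k}-(\alpha\mp h_t)^{\otimes k}|\leq k!\,\rho_k(\pi_nX,X)$. Now $\alpha$ stays in a compact set on which $\alpha\mapsto\alpha^{\otimes k}$ has injective derivative, and $\|h\|_\infty\to0$. So Taylor's formula gives \eqref{eq:hom}.

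For $p\geq2$, condition (iv) therefore follows from $\phi(N)\psi(\hat d_p(\pi_nX,X)^2)\to0$. When $\psi$ is linear, this is \eqref{eq:printed} with $\phi$ for $\psi$ and $\hat d_p$ for $d_p$. Likewise, if (iii) and \eqref{eq:natural} are both read with $\hat d_p$, then (iii) and (iv) hold with the modulus $r\mapsto\psi(r\vee r^{1/L})$ and with $\varepsilon_n=1\wedge\hat d_p(\pi_nX,X)^L$.

\section{Examples: Triangular Systems}
\label{sec:examples}

Here $T=1$, $y_0=0$, $\Theta$ is a single point, and plain superscripts denote coordinates. Choose $K$ so that the event $B=\{\|X^1\|_\infty\leq K\}$ has positive probability. Let $g$ be smooth and compactly supported, with $g(s)=s$ on $[-K,K]$. Both models below satisfy Assumption \ref{ass:model}. In both, $c\mapsto F(z,c)$ is a triangular bijection with $\det Z=1$. Hence $D_n=\ell_n(u)-\ell_n(\pi_nX)$, where $u$ is the driver recovered from $y_{\D(n)}$.

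\subsection{A Faber--Schauder series}
Let $\Lambda_{0,1}(t)=t$. For $k\geq1$ and $1\leq j\leq2^{k-1}$, let $\Lambda_{k,j}$ be the tent of height $1$ over the $j$th interval of $\D(k-1)$. Take $d=2$, any $p\geq1$, and
\[
X=\sum_{k,j}\sigma_k\,\xi_{k,j}\Lambda_{k,j},\qquad 0<\sigma_k\leq4^{-k^2},
\]
where all coordinates of the $\xi_{k,j}$ are independent with density $\frac12e^{-|s|}$. Then $\pi_nX$ is the sum over $k\leq n$. For $u\in E_n$, let $S(u)$ be the sum of the absolute values of its $2N$ scalar coefficients with respect to the functions $\sigma_k\Lambda_{k,j}$. Then $\ell_n=\text{const}-S$. Each coefficient, multiplied by $\sigma_k$, is an increment or half the difference of two increments. So (i) and (iii) hold, with
\[
\psi(r)=r,\qquad\phi(N)=2N/\min_{k\leq n}\sigma_k.
\]
The law of large numbers gives $S(\pi_nX)=O(N)$ almost surely. By \eqref{eq:metric} below,
\[
d_p(\pi_nX,X)=O\big(\tv{X-\pi_nX}\big)=O\big(N4^{-(n+1)^2}\big),
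\]
so (ii) holds. If $\sigma_k=4^{-k^2}$, the left side of \eqref{eq:natural} is $O(N^{-2})$. Thus Assumption \ref{ass:driver} is not vacuous.

Now take $\sigma_k=4^{-k^2}$ for odd $k$ and $\sigma_k=4^{-k^2-4k}$ for even $k$. Then \eqref{eq:printed} holds, and also $\phi(N)\,d_p(\pi_nX,X)^\beta\to0$ for every $\beta>1$. Consider
\[
dY^1=dX^1,\qquad dY^2=g(Y^1)\,dt+dX^2.
\]
On $B$, the recovered driver is given by
\[
u^1=\pi_nX^1,\qquad\Delta_iu^2=\Delta_iX^2+\int_{t_i}^{t_{i+1}}(X^1-\pi_nX^1)\,dt.
\]
Define $u$ by these formulas on the whole probability space. One of its coefficients is $\zeta_n=(\Delta_0u^2-\Delta_1u^2)/(2\sigma_n)$. For even $n$, this is the sum of
\[
\frac{\delta\sigma_{n+1}}{4\sigma_n}\,\xi^1_{n+1,1}=\frac{N^3}{16}\,\xi^1_{n+1,1}
\]
and an independent variable, so $\PP(|\zeta_n|\leq N^2)\leq16/N$. By Borel--Cantelli, almost surely on $B$,
\[
D_n\leq S(\pi_nX)-|\zeta_n|\longrightarrow-\infty\qquad\text{along even }n.
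\]
So the theorem fails under \eqref{eq:printed}. It still fails if $\psi(N)$ is merely replaced by $\phi(N)$ there, or if $d_p$ is raised to any power greater than $1$ in \eqref{eq:natural}.

\subsection{Brownian motion}
Let $X$ be Brownian motion in $\R^3$ with its Stratonovich lift, and consider
\[
dY^1=dX^1,\qquad dY^2=dX^2,\qquad dY^3=g(Y^1)\,dX^2+dX^3.
\]
Let $A_i$ be the L\'evy area of $(X^1,X^2)$ over $[t_i,t_{i+1}]$. On $B$ we have $\Delta_iu=\Delta_iX+(0,0,A_i)$, so there $D_n$ equals
\[
Q_n=-\frac1{2\delta}\sum_i\big(2A_i\,\Delta_iX^3+|A_i|^2\big).
\]
Given $(X^1,X^2)$, the law of $Q_n$ is $\mathcal N(-V_n/2,V_n)$, where $V_n=\sum_i|A_i|^2/\delta$. The $A_i/\delta$ are independent copies of a fixed variable with second moment $\frac14$, so $V_n\to\frac14$ in probability. Thus $Q_n$ converges in law to $\mathcal N(-\frac18,\frac14)$, which has no atom at $0$. Hence, almost surely on $B$, $D_n$ does not tend to $0$.

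\section{Convergence of the Approximate Likelihood}
\label{sec:conv}

We now prove Theorem 7.1 of \cite{PT}, with the corrected rate condition and with an error bound.

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{ass:model} and \ref{ass:driver} hold. Almost surely, both log-likelihoods below are defined for all $\theta$ once $n$ is large, and
\[
\lim_{n\to\infty}\sup_{\theta\in\Theta}\Big|\ell_{Y(n)}\big(y_{\D(n)}\,|\,\theta\big)-\ell_{Y(n)}\big(y(n)_{\D(n)}\,|\,\theta\big)\Big|=0.
\]
The supremum is $O\big(\omega_n(\varepsilon_n)+N\varepsilon_n\big)$.
\end{theorem}

Fix an outcome for which the statements in (ii) and (iv) hold. Write $x$ and $\eta_n$ for the values of $X$ and $\varepsilon_n$ at this outcome. Our first lemma restates (iii) in terms of total variation. The second is the key step.

\begin{lemma}
\label{lem:tv}
For every $R>0$ there is $C_R$, depending only on $R$ and $p$, with the following property. Let $u,\tilde u$ be absolutely continuous, with $d_p(u,0)\leq R$ and $\tv{u-\tilde u}\leq Rr$ for some $r\in(0,1]$. Then
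\begin{equation}
\label{eq:metric}
d_p(u,\tilde u)\leq C_R\tv{u-\tilde u}.
\end{equation}
If moreover $u,\tilde u\in E_n$ and {\rm(iii)} holds, then $|\ell_n(u)-\ell_n(\tilde u)|\leq C_R\,\omega_n(r)$.
\end{lemma}

\begin{proof}
Replacing $du$ by $d\tilde u$ one factor at a time gives
\[
\tilde u^{(k)}_{s,t}-u^{(k)}_{s,t}=\sum_{j=0}^{k-1}\int_s^t\tilde u^{(j)}_{s,\tau}\otimes d(\tilde u-u)_\tau\otimes u^{(k-1-j)}_{\tau,t},
\]
where level $0$ equals $1$. The levels $1,\dots,\lfloor p\rfloor$ of $u$ are bounded by $R$. By induction on $k\leq\lfloor p\rfloor$, the left side has norm at most $C_R\int_s^t|d(\tilde u-u)|$, which in turn bounds $\tilde u^{(k)}$. Since $p/k\geq1$, summing over a partition proves \eqref{eq:metric}.

It follows that the segment from $u$ to $\tilde u$ lies in a ball $d_p(\cdot,0)\leq R'$, where $R'\geq R$ depends only on $R$ and $p$. Cut the segment into $\lceil RC_{R'}\rceil$ equal pieces, with $C_{R'}$ from \eqref{eq:metric}. The endpoints of each piece are at $d_p$-distance at most $r$. Apply (iii) to each piece and add.
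\end{proof}

\begin{lemma}
\label{lem:fast}
Under Assumption \ref{ass:driver}, $\eta_n=O(K^{-n})$ for every $K>1$. In particular, $N\eta_n\to0$ and $x$ is absolutely continuous.
\end{lemma}

\begin{proof}
Let $m_n$ be a median of $\varepsilon_n$. We have $\omega_n(m_n)\leq\omega_n(\varepsilon_n)$ with probability at least $\frac12$, so (iv) gives $\omega_n(m_n)\to0$. Hence the numbers $r_n=\max(m_n,\eta_n)\in(0,1]$ satisfy $\omega_n(r_n)\to0$. They are not random, because our outcome is fixed. We show that $r_n<r_{n-1}/K$ for all large $n$.

By (ii) and (iv), there is $R$ such that, with probability at least $\frac9{10}$, both $d_p(\pi_nX,0)\leq R$ and $\|X-\pi_nX\|_\infty\leq R\varepsilon_n$ hold for all $n$. For $n\geq2$, put
\[
A=\big\{u\in E_n:\ d_p(u,0)\leq R,\ \ |u_\delta-\tfrac12u_{2\delta}|\leq Rr_{n-1}\big\}.
\]
Since $X_\delta-\frac12X_{2\delta}=(X-\pi_{n-1}X)_\delta$ and $\PP(\varepsilon_{n-1}\leq r_{n-1})\geq\frac12$, we have $\PP(\pi_nX\in A)\geq\frac25$.

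Let $w\in E_n$ vanish at every grid point except $\delta$, where $|w_\delta|=3Rr_{n-1}$. The sets $A-w$, $A$ and $A+w$ are pairwise disjoint. If $r_{n-1}\leq Kr_n$, then $\tv{w}\leq6RKr_n$, and Lemma \ref{lem:tv} gives
\[
1\geq\int_A\big(e^{\ell_n(u-w)}+e^{\ell_n(u)}+e^{\ell_n(u+w)}\big)\,du\geq\tfrac65\exp\big(-C_{6RK}\,\omega_n(r_n)\big).
\]
This is impossible for large $n$. Hence $\eta_n\leq r_n=O(K^{-n})$.

Finally, $\pi_{n+1}x-\pi_nx$ consists of $N$ tents of height at most $\|x-\pi_nx\|_\infty$. Its total variation is therefore $O(N\eta_n)$, which is summable (take $K=4$). So the derivatives of $\pi_nx$ converge in $L^1$, and $x$ is absolutely continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Constants may now depend on the fixed outcome, but not on $n$, $i$ or $\theta$. Write $x_n=\pi_nx$ and $h=x-x_n$, so that $\|h\|_\infty\leq C\eta_n$. By Lemma \ref{lem:fast}, we may put
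\[
\mu=1+|\dot x|+|\dot x_n|,\qquad
\mu_i=\int_{t_i}^{t_{i+1}}\mu\,dt\leq\delta+2\int_{t_i}^{t_{i+1}}|\dot x|\,dt.
\]
Then $\sum_i\mu_i\leq C$ and $\max_i\mu_i\to0$.

We first compare the two datasets. Evaluate $a$ and $b$ at $\theta_0$, and let $z$ solve the ordinary differential equation $\dot z=a(z)+b(z)\dot x$, $z_0=y_0$. The path $f=z-y(n)-b(z)h$ starts at $0$ and satisfies, almost everywhere,
\[
\dot f=a(z)-a(y(n))+\big(b(z)-b(y(n))\big)\dot x_n-\big(Db(z)\dot z\big)h.
\]
Hence $|\dot f|\leq C(|f|+\eta_n)\mu$. Gronwall's inequality gives $|f|\leq C\eta_n$, and then $|\dot f|\leq C\eta_n\mu$. In particular $y(n)\to z$ uniformly, so $z=y$. On the grid, $h=0$ and $f=y-y(n)$. Therefore
\begin{equation}
\label{eq:data}
|y_{t_i}-y(n)_{t_i}|\leq C\eta_n,\qquad|\Delta_iy-\Delta_iy(n)|\leq C\eta_n\mu_i.
\end{equation}

Since $a$ and $b$ are bounded, we also have $\delta+|\Delta_iy|+|\Delta_iy(n)|\leq C\mu_i$. So, once $n$ is large, Lemma \ref{lem:step} applies to every step of both datasets, for every $\theta$. Let $u,\tilde u\in E_n$ be the drivers recovered with parameter $\theta$ from $y_{\D(n)}$ and $y(n)_{\D(n)}$. That lemma and \eqref{eq:data} give
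\begin{gather*}
|\Delta_iu|\leq C\mu_i,\qquad|\Delta_iu-\Delta_i\tilde u|\leq C\eta_n\mu_i,\\
\big|J(y_{t_i},\Delta_iy)-J(y(n)_{t_i},\Delta_iy(n))\big|\leq C\eta_n.
\end{gather*}
Now sum over $i$. The first bound gives $\tv{u}\leq C$, hence $d_p(0,u)\leq C$ by \eqref{eq:metric}. The second gives $\tv{u-\tilde u}\leq C\eta_n$, hence $|\ell_n(u)-\ell_n(\tilde u)|\leq C\omega_n(\eta_n)$ by Lemma \ref{lem:tv}. The third shows that the Jacobian sums in \eqref{eq:lik} differ by at most $CN\eta_n$. Thus
\[
\sup_\theta|D_n(\theta)|\leq C\big(\omega_n(\eta_n)+N\eta_n\big),
\]
which tends to $0$ by (iv) and Lemma \ref{lem:fast}.
\end{proof}

\end{document}
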